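\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\lr}{\mathbin{\backslash}}
\newcommand{\rr}{\mathbin{/}}
\newcommand{\ld}{\mathbin{\backslash_{\bullet}}}
\newcommand{\rd}{\mathbin{/_{\!\bullet}}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Zero}{Zero}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Step}{Step}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{property}[thm]{Property}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Duality and the extension of max-plus matrix laws to bounded intervals}
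\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Max-plus matrices with finite entries carry eight standard operations: the sum, the greatest lower bound, the product with its two residuals, and the dual product with its two dual residuals. Each has a counterpart for interval matrices. We ask when a law, that is, a constant-free inequality valid for square matrices of every size, remains valid for interval matrices with finite bounds. The question is settled for every subset of the eight operations. Call a subset mixed if it contains a residual of one product together with the other product or one of the residuals of that other product. If the subset is not mixed, every law extends to intervals. If it is mixed, no algorithm decides whether a given law extends, and the laws of interval matrices are not recursively enumerable. The product and one dual residual already have this effect.
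\end{abstract}

\end{frontmatter}

\section{Introduction}

Calculations in the max-plus algebra rest on a stock of laws for the matrix product $\otimes$ and its residuals (see \cite{BCOQ,CG}). When the entries are uncertain, matrices are replaced by interval matrices \cite{LS}, and one would like to keep the same laws. Isotone operations act on the two bounds separately, so their laws are kept. The interval product is residuated \cite{LHCJ,HCLL}, so the formal consequences of residuation theory are kept as well.

Brunsch, Hardouin, Maia and Raisch \cite{BHMR} added to this setting the dual product $\odot$ and its dual residual, written $\ld$ here. Their projector onto the solutions of $A\otimes X\preceq X\preceq B\odot X$ is obtained under a hypothesis of the form
\begin{equation}\label{eq:bhmr}
B\ld(A\otimes X)=(B\ld A)\otimes X .
\end{equation}
This identity holds for all max-plus matrices, but it fails for intervals (Example \ref{ex:bhmr}). It is therefore natural to ask which laws survive the passage to intervals, and whether they can be recognized. We have not found this question in the literature.

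We answer it for constant-free inequalities that are required to hold in every size, with all entries and bounds finite (Theorem \ref{thm:main}). Every such law in $\oplus$, $\wedge$, one product and the two residuals of that product extends to intervals, whether or not it follows from residuation theory. As soon as a residual of one product is combined with the other product, or with a residual of the other product, it becomes undecidable whether a law extends. In particular this is so for the two operations in (\ref{eq:bhmr}). For these operations, no effective system of rules can produce exactly the laws of interval matrices.

The closest results concern other structures. For binary relations on arbitrary sets, the laws of the product and its residuals are those of the Lambek calculus \cite{AM} (see also \cite{KuzRel}). Undecidability is known for the full calculus of relations \cite{TG}, and for the Lambek calculus with an infinitary Kleene star \cite{KuzStar}. Our undecidable instances use two binary operations, with no lattice operation, no constant and no star. In the max-plus algebra, Krob's undecidability theorem \cite{Krob} concerns given matrices and all words in them, while work on semigroup identities such as \cite{DJK} fixes the size of the matrices.

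Section \ref{sec:prelim} recalls the operations and states the main theorem. Section \ref{sec:extend} proves its positive half by representing interval matrices approximately as larger ordinary matrices. Section \ref{sec:counter} describes counter programs by constraints that tolerate errors, and Section \ref{sec:mixed} turns these constraints into one inequality. Examples are given in Section \ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrices and interval matrices}

All matrices are square and, unless otherwise stated, have real entries. The order $\preceq$ is entrywise. The matrix whose entries are all $0$ is denoted $O$. For a matrix or a function, $\max$ and $\min$ denote its extreme values and $\osc=\max-\min$. We write $a^+=\max(a,0)$.

\begin{defn}[Operations]
The operations $\oplus$ and $\wedge$ are the entrywise maximum and minimum. The primal family $\mathcal P=\{\otimes,\lr,\rr\}$ and the dual family $\mathcal D=\{\odot,\ld,\rd\}$ are given by
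\begin{align*}
(A\otimes B)_{ij}&=\max_k(A_{ik}+B_{kj}), & (A\odot B)_{ij}&=\min_k(A_{ik}+B_{kj}),\\
(A\lr B)_{ij}&=\min_k(B_{kj}-A_{ki}), & (A\ld B)_{ij}&=\max_k(B_{kj}-A_{ki}),\\
(B\rr A)_{ij}&=\min_k(B_{ik}-A_{jk}), & (B\rd A)_{ij}&=\max_k(B_{ik}-A_{jk}).
\end{align*}
The last two members of each family are called its residuals.
\end{defn}

\begin{defn}[Interval matrices \cite{LS,HCLL,BHMR}]\label{def:interval}
An interval matrix is a pair $\mathbf A=[\lo A,\up A]$ with $\lo A\preceq\up A$. Interval matrices are ordered bound by bound. For an operation $\ast$, put $L=\lo A\ast\lo B$ and $U=\up A\ast\up B$. Then
\[
\mathbf A\ast\mathbf B=
\begin{cases}
[L,\,U] & \text{if } \ast\in\{\oplus,\wedge,\otimes,\odot\},\\
[L\wedge U,\,U] & \text{if } \ast\in\{\lr,\rr\},\\
[L,\,L\oplus U] & \text{if } \ast\in\{\ld,\rd\}.
\end{cases}
\]
An ordinary matrix $A$ is identified with the degenerate interval $[A,A]$.
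\end{defn}

Thus $\mathbf A\lr\mathbf B$ is the greatest interval solution of $\mathbf A\otimes\mathbf X\preceq\mathbf B$, and $\mathbf A\ld\mathbf B$ is the least interval solution of $\mathbf A\odot\mathbf X\succeq\mathbf B$. The distance between two interval matrices is the largest absolute difference between corresponding entries of corresponding bounds. The next statements are read directly from the definitions.

\begin{property}\label{prop:basic}
\begin{enumerate}
\item[(a)] If the arguments of an operation move by distances $d$ and $d'$, the result moves by at most $d+d'$.
\item[(b)] For an operation in $\mathcal P\cup\mathcal D$, adding a constant to both bounds of an argument adds it to the result, or subtracts it if the argument is the denominator of a residual.
\item[(c)] For $\lambda\in\mathbb R^n$, the scaling $A_{kl}\mapsto A_{kl}+\lambda_k-\lambda_l$, applied to both bounds, preserves the order and all operations.
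\item[(d)] The map $\mathbf A\mapsto[-\up A,-\lo A]$ reverses the order and exchanges $\oplus,\otimes,\lr,\rr$ with $\wedge,\odot,\ld,\rd$. Transposition reverses products and exchanges left and right residuals.
\item[(e)] If $B$ is degenerate, so are $\mathbf A\ld B=\lo A\ld B$, $\ \mathbf A\lr B=\up A\lr B$ and $B\rr\mathbf A=B\rr\up A$.
\end{enumerate}
\end{property}

\subsection{Laws}

\begin{defn}[Law]
Let $\Sigma$ be a subset of the eight operations. A $\Sigma$-inequality has the form $F\preceq G$, where the terms $F$ and $G$ are built from variables by operations in $\Sigma$. An assignment gives each variable an interval matrix, all of one size. The inequality is an interval law if it holds under all assignments of all sizes. It is an ordinary law if it holds under all degenerate assignments of all sizes.
\end{defn}

Every interval law is an ordinary law. Under a given assignment, $\lo F$ and $\up F$ denote the bounds of the value of $F$.

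\begin{rem}\label{rem:integer}
The operations are continuous and positively homogeneous. A counterexample can thus be made rational and then integral, so real and integer entries give the same laws.
\end{rem}

\begin{defn}[Mixed set]
The set $\Sigma$ is mixed if it contains a residual from one of the families $\mathcal P,\mathcal D$ and any member of the other family.
\end{defn}

\begin{thm}\label{thm:main}
Let $\Sigma$ be a subset of the eight operations, and let all entries and bounds be finite.
\begin{enumerate}
\item[1.] If $\Sigma$ is not mixed, every $\Sigma$-inequality that is an ordinary law is an interval law.
\item[2.] If $\Sigma$ is mixed, one can compute from a Turing machine a $\Sigma$-inequality that is an ordinary law, and that is an interval law if and only if the machine does not halt on the empty input.
\end{enumerate}
\end{thm}

\section{Laws that extend to intervals}\label{sec:extend}

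We place the lower bound on the diagonal of a block matrix and the upper bound in the other blocks. The model for this is the pair of relations $=$ and $<$ on a dense order. That pair has no exact finite counterpart (see \cite{Maddux}), but the binary digit sum provides an approximate one.

\begin{lem}\label{lem:digits}
Let $m\ge2$ and $Q=\mathbb Z/(2^m-1)\mathbb Z$. For $q\in Q$, let $\sigma(q)$ be the number of ones in the binary expansion of its representative in $\{0,\dots,2^m-2\}$. Then:
\begin{enumerate}
\item[(a)] $\sigma(q+q')\le\sigma(q)+\sigma(q')$;
\item[(b)] $\sigma(q)+\sigma(-q)=m$ if $q\neq0$;
\item[(c)] each $q\ne0$ is a sum $q'+q''$ with $q',q''\neq0$ and $\sigma(q')+\sigma(q'')\le\sigma(q)+1$.
\end{enumerate}
\end{lem}

\begin{pf}
In $Q$, exponents of $2$ are taken modulo $m$. Write $q+q'$ as a sum of $\sigma(q)+\sigma(q')$ powers of $2$, and merge equal powers until all are distinct. This does not increase their number. The result is the binary expansion of $q+q'$ unless $q+q'=0$, and (a) follows. For (b), the $m$ digits of $-q$ are complementary to those of $q$. For (c), split off one digit if $\sigma(q)\ge2$, and use $2^i=2^{i-1}+2^{i-1}$ otherwise.\qed
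\end{pf}

For $\eta>0$, let $\Phi(\mathbf A)$ be the ordinary matrix with blocks indexed by $s,t\in Q$ and given by
\[
\Phi(\mathbf A)_{ss}=\lo A,\qquad \Phi(\mathbf A)_{st}=\up A-\eta\,\sigma(t-s)\quad(s\ne t).
\]

\begin{proposition}\label{prop:phi}
Suppose that all entries of the bounds of $\mathbf A$ and $\mathbf B$ lie in $[-\rho,\rho]$, and that $\eta m\ge4\rho$. For $\ast\in\mathcal P\cup\{\oplus,\wedge\}$, the distance between $\Phi(\mathbf A)\ast\Phi(\mathbf B)$ and $\Phi(\mathbf A\ast\mathbf B)$ is at most $\eta$.
\end{proposition}

\begin{pf}
For $\oplus$ and $\wedge$ the two matrices are equal.

Block $(s,t)$ of the product is $\bigoplus_k\Phi(\mathbf A)_{sk}\otimes\Phi(\mathbf B)_{kt}$. Let $s=t$. The index $k=s$ gives $\lo A\otimes\lo B$. By Lemma \ref{lem:digits}(b), the other indices give $\up A\otimes\up B-\eta m\preceq\lo A\otimes\lo B$. Now let $s\ne t$. By (a), every index gives at most $\up A\otimes\up B-\eta\sigma(t-s)$. By (c), some $k\notin\{s,t\}$ comes within $\eta$ of this value.

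Block $(s,t)$ of the left residual is $\bigwedge_k\Phi(\mathbf A)_{ks}\lr\Phi(\mathbf B)_{kt}$. If $s=t$, the index $k=s$ gives $\lo A\lr\lo B$ and the others give $\up A\lr\up B$. The block is therefore the lower bound of $\mathbf A\lr\mathbf B$. Let $s\neq t$ and put $W=\up A\lr\up B-\eta\sigma(t-s)$. The index $k=s$ gives $\lo A\lr\up B-\eta\sigma(t-s)\succeq W$. The index $k=t$ gives
\[
\up A\lr\lo B+\eta\sigma(s-t)=\up A\lr\lo B+\eta m-\eta\sigma(t-s)\succeq W.
\]
By (b), any other index gives
\[
\up A\lr\up B+\eta\sigma(s-k)-\eta\sigma(t-k)=W+\eta\bigl(\sigma(s-k)+\sigma(k-t)-\sigma(s-t)\bigr).
\]
This is at least $W$ by (a), and at most $W+\eta$ for some $k$ by (c).

The right residual follows by transposition, because $\Phi(\mathbf A)^T$ becomes $\Phi(\mathbf A^T)$ when each index $s$ is renamed $-s$.\qed
\end{pf}

\begin{cor}
Statement 1 of Theorem \ref{thm:main} holds.
\end{cor}

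\begin{pf}
If $\Sigma$ contains no residual, its operations act bound by bound and the claim is immediate. Otherwise, by Property \ref{prop:basic}(d), we may assume $\Sigma\subseteq\mathcal P\cup\{\oplus,\wedge\}$.

Suppose that under an assignment $\alpha$ some entry of a bound of $F$ exceeds the corresponding entry for $G$ by $\gamma>0$. Then $\Phi(F(\alpha))-\Phi(G(\alpha))$ has an entry $\gamma$. Let $\rho$ bound the absolute values of the entries of all subterms under $\alpha$, and let $N$ be the total number of operations in $F$ and $G$. Choose $\eta$ with $N\eta<\gamma$, and then $m\geq 2$ with $\eta m\ge4\rho$.

By induction, using Proposition \ref{prop:phi} and Property \ref{prop:basic}(a), a subterm with $k$ operations takes under the degenerate assignment $\Phi\circ\alpha$ a value within $k\eta$ of the image by $\Phi$ of its value under $\alpha$. Hence $\Phi\circ\alpha$ violates $F\preceq G$.\qed
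\end{pf}

\section{Counter programs and approximate constraints}\label{sec:counter}

A violated inequality stays violated under small perturbations. A computation must therefore be encoded in such a way that errors do not accumulate. We force the values of each counter into well separated classes and count the classes. The use of several orders on one finite set is familiar from undecidability proofs for two-variable logic \cite{Otto}.

\begin{defn}[Constraint system]\label{def:system}
A system has finitely many unknown functions and finitely many constraints of the four kinds below. For $\theta\ge0$, a $\theta$-solution consists of a finite nonempty set $Z$ and of a function $Z\to[0,\infty)$ for each unknown, such that every constraint is met:
\begin{itemize}
\item[] $\Zero(u)$: $\ \min u\le\theta$.
\item[] $\Flag(u,v)$: $\ \min(u(z),1)\le v(z)+\theta$ for all $z$.
\item[] $\Gap(u,v)$: for all $z,w$, if $v(w)<v(z)-\theta$ then $u(w)\ge u(z)+1-\theta$.
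\item[] $\Step(b;\mathcal L)$, where $\mathcal L$ is a finite list of triples $(u,v,d)$ with $d\in\{-1,0,1\}$: for every $z$ there is $w$ such that
\[
u(w)\ge v(z)+d-b(z)-\theta\quad\text{for all }(u,v,d)\in\mathcal L .
\]
\end{itemize}
In a $\Step$ constraint, the zero function may be used in place of an unknown.
\end{defn}

A counter program has finitely many counters and instructions $1,\dots,r$, and starts at instruction $1$. An instruction $j$ is of one of two types. An addition adds $1$ or $-1$ to a counter and passes to an instruction $j'$. A test passes to $j'$ if a given counter is zero, and to $j''$ otherwise.

From a Turing machine one can compute a counter machine, started with zero counters, that halts exactly when the Turing machine does \cite{Minsky}. We precede it by loops that clear all counters, guard each subtraction by a test, increase an extra counter at each simulated step, and replace halting by a test that loops on itself. In the resulting program, whatever the nonnegative initial values, no counter becomes negative, and the run is bounded if and only if the Turing machine halts.

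\begin{proposition}\label{prop:counter}
From a Turing machine one can compute a system that has a $0$-solution if the machine halts, and has no $\frac1{10}$-solution otherwise.
\end{proposition}

\begin{pf}
Take the program just described. For each counter $i$, introduce unknowns $x_i,x_i',y_i$ and the constraints
\[
\Gap(x_i,x_i'),\quad\Gap(x_i',x_i),\quad\Zero(x_i),\quad\Flag(x_i,y_i).
\]
For each instruction $j$, introduce unknowns $a_j,b_j$ and the constraints
\[
\Gap(a_j,b_j),\quad\Gap(b_j,a_j),\quad\Zero(a_j),\quad\Step(0;(0,b_j,-1)).
\]
The last one says $b_j\le1+\theta$. For a vector $\Delta$ with entries in $\{-1,0,1\}$, let $\mathcal L_\Delta$ list the triples $(x_i,x_i,\Delta_i)$ and $(x_i',x_i',-\Delta_i)$ for all counters $i$. Add the constraints
\begin{align}
&\Step(0;(a_1,0,1)),\label{eq:start}\\
&\Step(b_j;\mathcal L_\Delta,(a_{j'},0,1)) &&\text{if $j$ adds $\Delta$ to the counters},\label{eq:add}\\
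&\Step(x_i;\mathcal L_0,(a_{j'},a_j,0)) &&\text{if $j$ tests counter $i$},\label{eq:zero}\\
&\Step(b_j;\mathcal L_0,(a_{j''},y_i,0)) &&\text{if $j$ tests counter $i$}.\label{eq:nonzero}
\end{align}

\emph{A bounded run gives a $0$-solution.} Suppose the run from zero counters is bounded by $N$. Let $Z$ consist of its configurations and of one idle point, which has zero counters and is at no instruction. Let $x_i$ be the value of counter $i$, and put $x_i'=N-x_i$ and $y_i=\min(x_i,1)$. Let $a_j$ be the indicator of instruction $j$, and $b_j=1-a_j$.

Two integer-valued functions with constant sum satisfy $\Gap$. The constraints $\Zero$, $\Flag$, $b_j\le1$ and (\ref{eq:start}) clearly hold. In (\ref{eq:add})--(\ref{eq:nonzero}), take for $w$ the successor of $z$ if $z$ is at instruction $j$ and follows the branch concerned. Take $w=z$ in all other cases.

\emph{A $\theta$-solution with $\theta=\frac1{10}$ gives a bounded run.} Fix a counter and omit its index. If $x(w)>x(z)+\theta$, the two $\Gap$ constraints give in turn
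\begin{equation}\label{eq:jump}
x'(w)\le x'(z)-(1-\theta),\qquad x(w)\ge x(z)+(1-\theta).
\end{equation}
Two values of $x$ thus differ by at most $\theta$ or by at least $1-\theta$, so $|x(z)-x(w)|\le\theta$ is an equivalence relation. Number its classes $0,1,\dots$ by increasing $x$, and let $\ell(z)$ be the number of the class of $z$. By $\Gap(x,x')$, the function $x'$ also varies by at most $\theta$ on a class. Moreover $\Zero(x)$ and $\Flag(x,y)$ give
\begin{equation}\label{eq:level}
\ell(z)=0\Rightarrow x(z)\le2\theta,\qquad \ell(z)\ge1\Rightarrow y(z)\ge1-2\theta.
\end{equation}

We claim that, for $d\in\{-1,0,1\}$,
\begin{equation}\label{eq:move}
x(w)\ge x(z)+d-3\theta\ \text{ and }\ x'(w)\ge x'(z)-d-3\theta\quad\Rightarrow\quad\ell(w)=\ell(z)+d.
\end{equation}
Put $k=\ell(w)-\ell(z)$. If $k=0$, the hypotheses give $|d|\le4\theta$, so $d=0$. If $k\ge1$, applying (\ref{eq:jump}) through the intermediate classes gives $x'(w)\le x'(z)-k(1-\theta)$. Hence $d\ge0.9k-0.3$, and $k=d=1$. If $k\le-1$, the same argument with $x$ gives $k=d=-1$.

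Call $z$ active at $j$ if $a_j(z)\ge\frac12$. For such a point, choose $z_0$ with $a_j(z_0)\le\theta$. Then $\Gap(b_j,a_j)$ gives $b_j(z_0)\ge b_j(z)+1-\theta$, and $\Gap(a_j,b_j)$ then gives $a_j(z)\ge a_j(z_0)+1-\theta$. Since $b_j(z_0)\le1+\theta$, we obtain
\begin{equation}\label{eq:active}
b_j(z)\le2\theta,\qquad a_j(z)\ge1-\theta .
\end{equation}

Say that $z$ represents the configuration with instruction $j$ and counters $(\ell_i(z))_i$ if it is active at $j$. By (\ref{eq:start}), some configuration at instruction $1$ is represented. Let $z$ represent a configuration. Apply at $z$ the constraint (\ref{eq:add}), (\ref{eq:zero}) or (\ref{eq:nonzero}), according as the next step is an addition, a test of a zero counter or a test of a nonzero counter.

By (\ref{eq:level}) and (\ref{eq:active}), the first argument of that constraint is at most $2\theta$ at $z$. The point $w$ it provides therefore has the correct counters, by (\ref{eq:move}). The unknown $a$ of the next instruction is at least $1-3\theta$, $1-4\theta$ or $1-5\theta$ at $w$, respectively, so $w$ is active at that instruction. Thus every configuration of the run is represented, and all counters stay below $|Z|$.\qed
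\end{pf}

\section{Mixed sets of operations}\label{sec:mixed}

By Property \ref{prop:basic}(d), it suffices to prove Statement 2 of Theorem \ref{thm:main} for $\Sigma=\{\ast,\ld\}$ with $\ast\in\{\otimes,\lr,\rr\}$. We fix such a pair. Terms may contain the constant $O$ until it is removed in Proposition \ref{prop:constant}. The constraints will be imposed by exact penalties, a standard device in nonsmooth optimization \cite{Clarke}.

\subsection{Readable functions}

\begin{notation}
A matrix is a row if its entry $(i,j)$ depends only on $j$, a column if it depends only on $i$, and a scalar if it is constant. Rows and columns are identified with functions on the index set $Z$. For interval matrices these words refer to both bounds.
\end{notation}

For an ordinary matrix $A$, rows $r,r'$, columns $f,g$ and a scalar $s$, we have:
\begin{itemize}
\item[] $O\ld A$ is the row $z\mapsto\max_kA_{kz}$, and $A\ld f$ is the column $z\mapsto\max_w(f(w)-A_{wz})$;
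\item[] $s\ld r$ is the row $r-s$, and $r\ld s$ is the column $s-r$;
\item[] $g\ld f$ is the scalar $\max(f-g)$, and $(r\ld r')_{zw}=r'(w)-r(z)$.
\end{itemize}

\begin{defn}[Readable function]
For a term $F$, let $\mu(F)=\max\up F$, regarded as a function of the assignment. A readable function is an explicitly given linear combination of such functions with integer coefficients.
\end{defn}

\begin{lem}\label{lem:read}
For every term $F$, the functions $\min\lo F$ and $\max\lo F$ are readable.

Suppose further that, under some assignment, $R$ is a row, $F$ and $G$ are columns, $C$ is the scalar $[0,c]$, $\lo G=0$ and $\up G\le c$. Then $\max(\up R+\up G)$ and $\max(\up F-\up G)$, where the maxima are over $z\in Z$, are the values of the following readable functions:
\[
\begin{array}{c|c|c}
\ast & \max(\up R+\up G) & \max(\up F-\up G)\\ \hline
\otimes & \mu(R\otimes G) & \mu(G\ld(F\otimes C))-\mu(C)\\
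\lr & \mu((R\lr O)\ld G) & -\mu(F\lr G)\\
\rr & -\mu((O\rr G)\rr R) & -\mu((O\rr F)\rr(O\rr G))
\end{array}
\]
\end{lem}

\begin{pf}
By Property \ref{prop:basic}(e), $\min\lo F=-\mu(F\ld O)$. The least entry of the degenerate column $(O\ld F)\ld O$ is $-\max\lo F$, so this function is readable too.

By the same property, $R\lr O$ is the degenerate column $-\up R$, while $O\rr F$ and $O\rr G$ are the degenerate rows $-\up F$ and $-\up G$. All entries of the table except the top right one now follow from Definition \ref{def:interval}. For that entry, $\mu(G\ld(F\otimes C))$ is the larger of $\max\lo F$ and $\max(\up F+c-\up G)$. The second number is at least the first because $\up G\le c$.\qed
\end{pf}

\subsection{Penalties}

Fix a constraint system. We use two variables $X_T,X_C$, a variable $X_u$ for each unknown $u$, a variable $H$ for each $\Step$ constraint, and a variable $Y$ for each $\Gap$ constraint. The variables other than the $Y$'s are called grounded.

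\begin{defn}[Normal assignment]
An assignment is normal if every grounded variable has lower bound $O$, and $X_T$ and $X_C$ are columns.
\end{defn}

Define the terms
\[
T=O\ld X_T,\qquad C=O\ld X_C,\qquad R_u=O\ld X_u,
\]
with $R_0=O$ for the zero function. Put $C_0=C$, $\ C_{k+1}=T\ld C_k$ and $K_u^k=R_u\ld C_k$. Under a normal assignment, $T=[0,\tau]$ and $C=[0,c]$ are scalars, with $\tau=\mu(T)$ and $c=\mu(C)$. The term $R_u$ is a row $[0,u]$, which defines a function $u\ge0$ on $Z$. Since
\[
[O,A]\ld[O,B]=[O,(A\ld B)^+],
\]
the term $K_u^k$ is the column $[0,(c-k\tau-u)^+]$. For columns $F,G$ with lower bound $0$, we write
\[
\ex(F,G)=\mu(G\ld F)=\max(\up F-\up G)^+ .
\]

\begin{proposition}\label{prop:penalty}
From a system one can compute a readable function $\phi$ such that:
\begin{enumerate}
\item[(a)] $\phi\le\tau$ under every normal assignment;
\item[(b)] if $\phi>0$ under some normal assignment, the system has a $\frac1{10}$-solution;
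\item[(c)] if the system has a $0$-solution, $\phi>0$ under some normal assignment.
\end{enumerate}
\end{proposition}

\begin{pf}
All assignments in this proof are normal. We define nonnegative readable functions, called penalties.
\begin{itemize}
\item For each unknown $u$, and for $u=0$, take the range penalty $\ex(T,K_u^2)$.
\item For $\Zero(u)$, take $\tau-\mu(R_u\ld T)$, which equals $\min(\tau,\min u)$.
\item For $\Flag(u,v)$, take $\ex(R_v\ld T,R_u\ld T)$, which equals $\max(\min(u,\tau)-\min(v,\tau))^+$.
\item For $\Step(b;\mathcal L)$, take $\ex(K_b^0,H\ld C)$, and also $\ex(H\ld K_u^1,K_v^{1+d})$ for each $(u,v,d)\in\mathcal L$.
\end{itemize}

The constraint $\Gap(u,v)$ is a disjunction, and we obtain it from the sum $L\oplus U$ in Definition \ref{def:interval}. Let $P=O\ld Y$, which is a row, and let $M=(T\ld P)\ld P$. The row $T\ld P$ equals $[\lo P,\max(\lo P,\up P-\tau)]$. Therefore
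\begin{equation}\label{eq:M}
\up M_{zw}\le\max\bigl(\lo P(w)-\lo P(z),\ \up P(w)-\up P(z)+\tau\bigr),
\end{equation}
with equality if $\up P-\tau\ge\lo P$. In particular $\up M_{zz}\le\tau$. Write $\tilde u=(c-u)^+$ and $\tilde v=(c-v)^+$ for the upper bounds of $K_u^0$ and $K_v^0$. Take the three penalties
\begin{align*}
g_1&=\tau+\mu(M\ld C)-c,\\
g_2&=\max(\lo P+\tilde u)+\max(-\lo P-\tilde u),\\
g_3&=\max(\up P+\tilde v)+\max\bigl(\up{P\ld C}-\tilde v\bigr)-c .
\end{align*}
The term $P\ld O$ is the degenerate column $-\lo P$. Hence the first maximum in $g_2$ is $\mu((P\ld O)\ld K_u^0)$, and Lemma \ref{lem:read} supplies readable expressions for the other three maxima. Since $\mu(M\ld C)\ge c-\min\up M$ and $\up{P\ld C}=\max(-\lo P,c-\up P)$, we have
\begin{equation}\label{eq:g}
g_1\ge\tau-\min\up M\ge0,\qquad g_2=\osc(\lo P+\tilde u),\qquad g_3\ge\osc(\up P+\tilde v).
\end{equation}
For fixed $P$ and $\tau$, we have $g_1=\tau-\min\up M$ and $g_3=\osc(\up P+\tilde v)$ as soon as $c$ is large enough.

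Let $\Pi$ be the sum of all penalties, and let $\phi=\tau-10\,\Pi$. Statement (a) follows from $\Pi\ge0$.

\emph{Proof of (b).} Here $0\le\Pi<\tau/10$. Each range penalty is less than $\tau$, so $c-2\tau-u>0$ for every $u$. Thus $K_u^k$ has upper bound $c-k\tau-u$ for $k\le2$. We check that the functions $u/\tau$ form a $\frac1{10}$-solution. For $\Zero$ and $\Flag$ this is immediate from the values of their penalties.

Consider $\Step(b;\mathcal L)$ and a point $z$. Choose $w$ minimizing $\up H_{wz}$. If $\pi_0$ is the first penalty of this constraint, then
\[
c-b(z)\le(c-\up H_{wz})^++\pi_0 .
\]
The left side exceeds $2\tau>\pi_0$. The positive part is therefore nonzero, and $\up H_{wz}\le b(z)+\pi_0$. The penalty $\pi$ of a triple $(u,v,d)$ gives
\[
c-\tau-u(w)-\up H_{wz}\le c-(1+d)\tau-v(z)+\pi .
\]
Hence $u(w)\ge v(z)+d\tau-b(z)-\Pi$, with the same $w$ for all triples.

For $\Gap(u,v)$, relations (\ref{eq:M}) and (\ref{eq:g}) give, for all $z$ and $w$,
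\[
\tau-g_1\le\max\bigl(u(w)-u(z)+g_2,\ v(w)-v(z)+g_3+\tau\bigr).
\]
So $u(w)\ge u(z)+\tau-\Pi$ or $v(w)\ge v(z)-\Pi$, as required.

\emph{Proof of (c).} Index the matrices by the set $Z$ of the $0$-solution. Let $N$ exceed all values of the solution by at least $1$. Put $X_T=[0,1]$ and $X_C=[0,c]$, and let $X_u$ be the row $[0,u]$. For $\Step(b;\mathcal L)$, choose a suitable $w$ for each $z$, put $\up H_{wz}=b(z)$, and set all other entries of $\up H$ to $N$. For $\Gap(u,v)$, let $Y$ be the row $[u,v+N]$.

Equality then holds in (\ref{eq:M}), and $\Gap(u,v)$ gives $\min\up M=1$. For large $c$, the functions $\lo P+\tilde u$ and $\up P+\tilde v$ are constant, so $g_1=g_2=g_3=0$. The range penalties vanish for large $c$, and those of $\Zero$ and $\Flag$ vanish because $\theta=0$. Finally $\min_w\up H_{wz}\le b(z)$, and $u(w)+\up H_{wz}\ge v(z)+d$ for all $w,z$ and all triples, so the $\Step$ penalties vanish. Thus $\phi=1$.\qed
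\end{pf}

\subsection{Removal of the restrictions}

\begin{proposition}\label{prop:normal}
From a system one can compute a readable function $\psi$ that is nonpositive under every degenerate assignment, and that is positive under some assignment if and only if $\phi$ is positive under some normal assignment.
\end{proposition}

\begin{pf}
By Property \ref{prop:basic}(a), we can compute an integer $\kappa$ such that moving every variable by at most $\delta$ changes $\phi$ by at most $\kappa\delta$. By Property \ref{prop:basic}(b), we can compute integers $n_X$ such that adding $s$ to the variable $X$ adds $n_Xs$ to $\phi$. With sums over the grounded variables, put
\begin{align*}
\delta&=\sum_X\osc\lo X+\mu(X_T\ld X_T)+\mu(X_C\ld X_C),\\
\psi&=\phi-\sum_Xn_X\min\lo X-(\kappa+1)\delta .
\end{align*}
These functions are readable by Lemma \ref{lem:read}. Note that $\mu(X\ld X)$ is the largest difference between two entries in the same row of one bound of $X$. Under a normal assignment, $\delta=0$ and $\psi=\phi$.

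Let $\alpha$ be any assignment. Subtract $\min\lo X$ from each grounded variable $X$. Then replace its lower bound by $O$, and replace all columns of the upper bounds of $X_T$ and $X_C$ by their first columns. These replacements move each variable by at most $\delta(\alpha)$ and yield a normal assignment $\alpha'$. Hence
\[
\psi(\alpha)\le\phi(\alpha')-\delta(\alpha),
\]
which proves the equivalence. If $\alpha$ is degenerate, then $\phi(\alpha')\le\tau(\alpha')\le\osc\lo{X}_T(\alpha)\le\delta(\alpha)$, so $\psi(\alpha)\le0$.\qed
\end{pf}

\begin{proposition}\label{prop:constant}
Let $\psi$ be a readable function that is nonpositive under every degenerate assignment. One can compute a $\{\ast,\ld\}$-inequality, without the constant $O$, that is an ordinary law, and that is an interval law if and only if $\psi\le0$ under all assignments.
\end{proposition}

\begin{pf}
We first express $\psi$ by two terms $F,G$ that contain $O$ and always take scalar values.

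Let $\ast$ be $\otimes$. Write $\psi=\sum_i\mu(F_i)-\sum_j\mu(G_j)$. Let $F$ be the product of the terms $O\otimes F_i\otimes O$, and $G$ the product of the terms $O\otimes G_j\otimes O$, an empty product being $O$. Then $\up F-\up G=\psi$.

Let $\ast$ be $\lr$ or $\rr$. For any term $W$, the degenerate scalar $\mu(W)$ is the value of $(W\lr O)\ld O$ or of $O\ld((O\rr W)\ld O)$, respectively. On degenerate scalars, $\ld$ is subtraction. There is thus a term $F$ whose value is the degenerate scalar $\psi$. With $G=O$ we get $\up F-\lo G=\psi$.

Now let $V$ be a new variable and $J=V\ld V$. Both bounds of $J$ have zero diagonal and satisfy $J_{kl}\le J_{ki}+J_{il}$. Indeed this holds for $A\ld A$ with $A$ ordinary, and it is preserved by $\oplus$. Let $\eta$ be the least diagonal entry of $\up J\otimes\up J$, attained at the index $i$, and put $\lambda_k=\up J_{ik}$. Then $\up J_{ki}\le\eta-\lambda_k$, whence
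\[
\up J_{kl}\le\up J_{ki}+\up J_{il}\le\eta-\lambda_k+\lambda_l,\qquad
\lo J_{kl}\ge-\lo J_{lk}\ge-\up J_{lk}\ge-\eta-\lambda_k+\lambda_l .
\]
So the scaling by $\lambda$ brings $J$ within distance $\eta$ of $O$.

Let $m$ be the total number of occurrences of $O$ in $F$ and $G$. Let $F'$ and $G'$ be obtained by replacing each of them by $J$. Suppose that $\psi\le0$ under the scaled assignment. Property \ref{prop:basic}(a),(c) gives
\[
\up{F'}\preceq\up{G'}+m\eta\ \text{ if $\ast$ is $\otimes$},\qquad
\up{F'}\preceq\lo{G'}+m\eta\ \text{ otherwise}.
\]
According to $\ast$, the required inequality is
\[
F'\preceq G'\otimes J\otimes\dots\otimes J,\qquad
J\lr(\cdots(J\lr F'))\preceq G',\qquad
((F'\rr J)\cdots)\rr J\preceq G',
\]
with $2m$ displayed copies of $J$. The diagonal of $\up J\otimes\up J$ is at least $\eta$. Each pair of copies therefore raises the upper bound by at least $\eta$ in the first case, and lowers it by at least $\eta$ in the other two. In the first case the upper bounds of the two sides are thus correctly ordered. In the other two, the upper bound of the left side is at most the lower bound of the right side.

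Scaling preserves degenerate assignments, so the inequality is an ordinary law. If $\psi\le0$ under all assignments, it is an interval law. Only the lower bounds in the first case remain to be compared. For $\otimes$ and $\ld$, they are the values of the two sides under the degenerate assignment formed by the lower bounds, so the ordinary law applies.

Conversely, let $\psi>0$ under some assignment, and put $V=O$. Then $J=O$. Multiplying or residuating a scalar by $O$ does not change it, so the inequality reads $F\preceq G$, and it fails.\qed
\end{pf}

\begin{cor}\label{cor:main}
Statement 2 of Theorem \ref{thm:main} holds. For every mixed $\Sigma$, the $\Sigma$-inequalities that are interval laws form a $\Pi^0_1$-complete set, which is therefore not recursively enumerable. No computable function of an ordinary law bounds the size of its smallest interval counterexample, when one exists.
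\end{cor}

\begin{pf}
Apply Propositions \ref{prop:counter}, \ref{prop:penalty}, \ref{prop:normal} and \ref{prop:constant} in turn. This gives Statement 2 and the $\Pi^0_1$-hardness. Membership in $\Pi^0_1$ follows from Remark \ref{rem:integer}, since integer assignments can be enumerated. For a fixed size, validity is a sentence of linear real arithmetic and can be decided. A computable bound would thus decide the halting problem.\qed
\end{pf}

The semiring $\overline{\mathbb Z}_{\max}$ of \cite{BHMR} also contains $\varepsilon=-\infty$ and $\top=+\infty$. There $\varepsilon$ is absorbing for $\otimes$, and $\top\ld\top=\varepsilon$. The negative result carries over at the price of one constant.

\begin{cor}\label{cor:infinite}
Allow entries and bounds in $\overline{\mathbb Z}_{\max}$. From a Turing machine one can compute an inequality in $\otimes,\lr,\ld$ and the constant $O$ that holds for all ordinary matrices, and that holds for all interval matrices if and only if the machine does not halt.
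\end{cor}

\begin{pf}
Take $\psi$ for the pair $\{\lr,\ld\}$, and the term $F$ with value $\psi$ from the proof of Proposition \ref{prop:constant}. For each variable $X$, the terms $(X\lr O)\ld O$ and $O\ld(X\ld O)$ are the degenerate scalars $\max\up X$ and $-\min\lo X$. If all bounds are finite, all these scalars are finite. Otherwise one of them is $\top$.

Let $\Omega$ be the product of the terms $S\ld S$, where $S$ runs over these scalars. It equals $O$ in the first case and the scalar $\varepsilon$ in the second. Hence $F\otimes\Omega\preceq O$ fails exactly under the assignments with finite bounds and $\psi>0$. The argument of Remark \ref{rem:integer} shows that integer assignments suffice.\qed
\end{pf}

\section{Examples}\label{sec:examples}

\begin{exmp}
Statement 1 of Theorem \ref{thm:main} does not hold size by size. The identity $A\otimes(A\lr B)=B$ is true for real matrices of size $1$. For $\mathbf A=[0,1]$ and $\mathbf B=[0,0]$, we get $\mathbf A\lr\mathbf B=[-1,-1]$, and the left side is $[-1,0]$. Some enlargement of the matrices, as in Section \ref{sec:extend}, is thus unavoidable.
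\end{exmp}

\begin{exmp}\label{ex:bhmr}
For ordinary matrices, entry $(i,j)$ of both sides of (\ref{eq:bhmr}) is $\max_{k,l}(A_{kl}+X_{lj}-B_{ki})$. For $\mathbf A=[0,0]$ and $\mathbf B=\mathbf X=[0,1]$, however,
\[
\mathbf B\ld(\mathbf A\otimes\mathbf X)=[0,0],\qquad(\mathbf B\ld\mathbf A)\otimes\mathbf X=[0,1].
\]

The hypothesis of the interval projector of \cite{BHMR} must therefore be checked on the data at hand. In the first numerical example of Section 6 of the extended version of that paper, the greatest solution is reported as
\[
([3,3],\ [10,14],\ [0,0],\ [10,12],\ [7,7])^T .
\]
Raising the fourth entry to $[10,14]$ still gives a solution below the prescribed vector. The two nontrivial rows of the system then read $10\le10\le14$ and $8\le10\le12$ for the lower bounds, and $14\le14\le17$ and $12\le14\le16$ for the upper bounds.
\end{exmp}

\section{Conclusion}

For max-plus matrices with finite entries, we have determined the sets of operations whose constant-free laws, valid in every size, all extend to bounded intervals. They are the sets that are not mixed. For every other set, whether a law extends is undecidable. A calculation that uses only such laws, and stays with one product, its residuals and the lattice operations, can thus be carried over to intervals unchanged. No general test is available for one that combines a product with a residual of the other. When infinite bounds are allowed, Corollary \ref{cor:infinite} gives undecidability with the constant $O$. The constant-free problem with infinite bounds is not settled here.

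\end{document}
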